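# On the Contact Zones for Which a Uniform Pressure Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initial gap between a rigid frictionless obstacle and an elastic body is to be designed under a volume constraint. Minimizing the equilibrium potential energy gives a uniform contact pressure. This design is known to minimize the peak pressure when the flexibility matrix has positive row sums. We determine the contact zones for which this happens when the body is a half-space with one bonded coating. Both materials are homogeneous and isotropic, the Poisson ratio of the coating lies in $[0,1/2]$, and the pressures are piecewise constant.

On a bounded convex zone, the two problems have the same optimal design for every coating, substrate, and mesh. This holds although the influence function may change sign. Conversely, if a bounded connected zone is the interior of its closure and is not convex, then the two problems differ for some coating and all sufficiently fine meshes. With two coatings, they can differ even on a disc.

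**Key Words.** Contact problems, optimal shape design, coated half-space, flexibility matrix, convex sets.

## 1. Introduction

Consider an elastic body pressed against a rigid frictionless obstacle whose shape is at our disposal. Conry and Seireg (Ref. 1) and Haug and Kwak (Ref. 2) chose the shape so as to minimize the peak contact force. Benedict and Taylor (Ref. 3) proposed to minimize the equilibrium potential energy instead, expecting the same design. Klarbring (Ref. 4) examined this conjecture for discrete bodies under a volume constraint. He disproved it by means of spring models, and he proved it under his Assumption A1: the row sums of the flexibility matrix are positive. Energy functionals were subsequently studied for continuous bodies by Klarbring and Haslinger (Refs. 5 and 6) and Haslinger (Ref. 7).

Assumption A1 requires that a uniform pressure on the contact zone push every part of the zone into the body. For a homogeneous half-space, the case singled out in Ref. 4, this holds for every zone, because the influence function is positive. A coating can destroy that argument, since a bonded rubber layer rises at some distance from a load. The assumption then depends on the zone as well as on the body. This paper asks for which zones the conjecture survives an arbitrary coating.

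The answer is convexity. We treat one homogeneous isotropic coating, with Poisson ratio in $[0,1/2]$, on an isotropic or rigid substrate. The conjecture is shown to hold on every bounded convex zone, whatever the thickness and the stiffness ratio. Among bounded connected zones that are the interior of their closure, no others have this property.

The surface response of a coated half-space goes back to Burmister (Ref. 8), and displacements under uniform loads have long been computed for particular geometries; see, for instance, Ref. 9. We know of no earlier proof that their sign is the same for all materials and all convex zones. Other analytic characterizations of convexity, based on the distance function and the modified Helmholtz equation, are given by Kuznetsov (Ref. 10) and Nazarov (Ref. 11).

Section 2 states the problems. In Section 3, an incompressible layer on a rigid substrate is treated by a residue expansion. Section 4 shows that this is the worst case and proves the conjecture for convex zones. Section 5 gives the converse, and Section 6 a counterexample with two coatings. Section 7 contains some comments.

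**Notation.** The superscript $t$ denotes transposition, $\mathrm U$ is a vector of ones, and $r^+=\max(r,0)$. The symbols $J_0,J_1,H_1^{(1)},K_1$ denote the usual Bessel functions. The words increasing and decreasing are used in the wide sense.

## 2. State Problem and Design Problems

The coating has thickness $h$, shear modulus $\mu$, and Poisson ratio $\nu\in[0,1/2]$. It is bonded to a half-space with shear modulus $\mu_s\in(0,\infty]$ and Poisson ratio $\nu_s\in(-1,1/2]$. The term *coated half-space* always refers to this range of data. Put

$$\kappa=3-4\nu\in[1,3],\qquad \gamma=\mu/\mu_s\ge0,\qquad \beta=(3-4\nu_s)\gamma\ge0 .$$

A surface pressure of wave number $k$ produces an inward normal displacement equal to the pressure times

$$m(k)=\frac{1-\nu}{\mu k}\,L(2hk),\qquad 
L=\frac ND=\frac{N_0+\gamma N_1+\beta N_2+\gamma\beta N_3}{D_0+\gamma D_1+\beta D_2+\gamma\beta D_3},\tag{1}$$

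where

$$\begin{aligned}
N_0&=2\kappa\sinh x-2x, & D_0&=2\kappa\cosh x+1+\kappa^2+x^2,\\
N_1&=e^x+\kappa e^{-x}+2x, & D_1&=e^x-\kappa e^{-x}+\kappa-1-x^2,\\
N_2&=\kappa e^x+e^{-x}-2x, & D_2&=\kappa e^x-e^{-x}+1-\kappa+x^2,\\
N_3&=2\sinh x+2x, & D_3&=2\cosh x-2-x^2 .
\end{aligned}$$

This is the known solution, Eqs. (9) and (10) of Ref. 12, arranged in powers of $\gamma$ and $\beta$. All eight functions are positive for $x>0$. Also, $D\ge D_0\ge e^x$, so that

$$|L(x)-1|\le C(1+x^2)e^{-x},\tag{2}$$

uniformly for bounded $\gamma$ and $\beta$. The influence function is

$$G(r)=\frac{1-\nu}{2\pi\mu}\Big[\frac1r+\int_0^\infty\big(L(2hk)-1\big)J_0(kr)\,dk\Big].\tag{3}$$

A *zone* is a nonempty bounded open set $\Omega\subset\mathbb R^2$. A unit pressure on $\Omega$ gives the continuous displacement

$$w_\Omega(y)=\int_\Omega G(|y-z|)\,dz .$$

At the center of a disc of radius $R$, this displacement equals

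$$F(R)=2\pi\int_0^RG(r)\,r\,dr=R\int_0^\infty m(k)J_1(kR)\,dk.\tag{4}$$

A *mesh* is a partition of $\Omega$ into measurable elements $e_1,\dots,e_n$ of positive area. As in Section 7 of Ref. 4, the unknowns are the element pressures $p_i$, and the design variables $g_i$ are the integrals of the gap over the elements. The flexibility matrix

$$A_{ij}=\int_{e_i}\int_{e_j}G(|y-z|)\,dz\,dy$$

is symmetric, and it is positive definite since $m>0$. Its row sums are

$$r_i=(A\mathrm U)_i=\int_{e_i}w_\Omega\,dy.\tag{5}$$

Let $w^*$ be the vector of integrated displacements toward the obstacle caused by the prescribed loads. The state $p(g)$ is the unique solution of

$$p\ge0,\qquad Ap+g-w^*\ge0,\qquad p^t(Ap+g-w^*)=0.\tag{6}$$

The two design problems, both subject to $\mathrm U^tg\le V$, are

$$\text{(M)}\qquad\text{minimize }\ \max_i p_i(g),$$

$$\text{(P)}\qquad\text{maximize }\ \min_{p\ge0}\big\{\tfrac12p^tAp+p^t(g-w^*)\big\}.$$

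Problem (P) is equivalent to minimizing the equilibrium potential energy. We assume throughout that

$$\delta=\mathrm U^tw^*-V>0,$$

since otherwise contact pressure can be avoided altogether. By Corollary 4.3 of Ref. 4, Problem (P) has the unique solution

$$g_P=w^*-\bar p\,A\mathrm U,\qquad p(g_P)=\bar p\,\mathrm U,\qquad \bar p=\delta/\mathrm U^tA\mathrm U.\tag{7}$$

The first part of the following lemma is Theorem 3.7 of Ref. 4.

**Lemma 2.1.** If $w_\Omega>0$ in $\Omega$, then $g_P$ is the unique solution of (M) for every mesh. If $w_\Omega$ is negative at some point of $\overline\Omega$, then $g_P$ does not solve (M) for any mesh with sufficiently small element diameters.

**Proof.** For an admissible design, (6) gives

$$\delta\le\mathrm U^t(w^*-g)\le r^tp\le\big(\max_ip_i\big)\sum_ir_i^+ .$$

Equality is attained by taking $p_i=\delta/\sum_j r_j^+$ where $r_i>0$, $p_i=0$ elsewhere, and $g=w^*-Ap$. Hence, the optimal value of (M) is $\delta/\sum_i r_i^+$.

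If all $r_i>0$, equality forces $p=\bar p\mathrm U$ and $g=g_P$. If $w_\Omega$ is negative at a point of $\overline\Omega$, then it is negative on a disc in $\Omega$. A fine mesh has an element inside this disc, so some $r_i<0$. The optimal value is then less than $\bar p$. □

## 3. Incompressible Layer on a Rigid Substrate

Let $\nu=1/2$ and $\gamma=\beta=0$. Then, (1) and (4) become

$$m(k)=\frac{\ell(hk)}{2\mu k},\qquad F(R)=\frac{R}{2\mu}f(R/h),$$

where

$$\ell(k)=\frac{\sinh k\cosh k-k}{\cosh^2k+k^2},\qquad f(R)=\int_0^\infty \ell(k)J_1(kR)\,\frac{dk}k .$$

We shall prove that $f>0$. First, we locate the poles of $\ell$ in the upper half-plane. They are among the points $k=it$ with

$$\cos t=\sigma t,\qquad\sigma=\pm1,\qquad\operatorname{Re}t>0.\tag{8}$$

For such a root, put $c(t)=(1-\sigma\sin t)/(1+\sigma\sin t)$.

**Lemma 3.1.** There is one real root $t_0$ of (8). It satisfies $t_0<3/4$ and $c(t_0)>0.18$. The other roots form conjugate pairs, at most one for each integer $j\ge1$, with

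$$\operatorname{Re}t>(j-1/4)\pi,\qquad|t|>11/4,\qquad|c(t)|<2 .$$

**Proof.** A real root lies in $(0,1]$ and solves $\cos t=t$. The claims about it follow from $\cos(3/4)<3/4$ and $\sin(3/4)<0.69$.

Let $t=u+iv$ with $u,v>0$. Then,

$$\cos u\cosh v=\sigma u,\qquad-\sin u\sinh v=\sigma v .$$

Thus $\tan u<0$, and $u=j\pi-\varphi(v)$ for some $j\ge1$, where $\varphi(v)=\arcsin(v/\sinh v)$. The first equation now reads

$$\chi(v):=\varphi(v)+\cos\varphi(v)\cosh v=j\pi .$$

Since $\varphi'<0$, we have

$$\chi'=\cos\varphi\,\sinh v+\varphi'(1-v\coth v)>0,$$

so each $j$ gives at most one $v$. Furthermore, $\varphi(3/2)<\pi/4$ and $\chi(3/2)<2.5$. It follows that $v>3/2$ and $u>(j-1/4)\pi$, whence $|t|>11/4$. Finally,

$$|\operatorname{Im}\sin t|=u\tanh v>2,$$

and $c=-1+2/(1+\sigma\sin t)$ gives $|c|<2$. □

**Theorem 3.1.** The function $f$ is positive, continuous, and bounded on $(0,\infty)$, and it decays exponentially.

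**Proof.** We have $\ell<1$ and

$$1-\ell=\frac d{dk}\Big[k-\tfrac12\log(\cosh^2k+k^2)\Big]+\frac{2k}{\cosh^2k+k^2}.$$

Therefore,

$$\int_0^\infty(1-\ell)\,dk<\log2+\int_0^\infty\frac{2k\,dk}{\cosh^2k}=3\log2 .$$

Since $\int_0^\infty J_1(s)\,ds/s=1$ and $|J_1(s)|\le s/2$, the function $f$ is continuous and

$$|f(R)-1|\le\tfrac32R\log2 .$$

This proves positivity for $R\le0.9$.

Next, let $R\ge0.9$. The function $\ell(k)/k$ is even and is $O(k^2)$ at the origin. Hence,

$$f(R)=\frac12\int_{-\infty}^{\infty}\ell(k)H_1^{(1)}(kR)\,\frac{dk}k,$$

with boundary values taken from the upper half-plane. We move the contour to $k=s+ib$, where $b=(n+1/2)\pi$. On this line,

$$|\cosh^2k+k^2|\ge b^2+\sinh^2s-s^2,$$

so $\ell$ is bounded uniformly in $n$. It is also bounded as $|\operatorname{Re}k|\to\infty$ in each horizontal strip. For $|k|\ge1$ and $\operatorname{Im}k\ge0$, we have

$$|H_1^{(1)}(kR)|\le C|k|^{-1/2}e^{-R\operatorname{Im}k}.$$

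The shift is thus justified, and the shifted integral tends to zero as $n\to\infty$.

The poles are simple, since the derivative of $\cosh^2k+k^2$ at $k=it$ is $2it(1+\sigma\sin t)\neq0$. The residue of $\ell$ is $-c(t)/2$. Using $H_1^{(1)}(iz)=-(2/\pi)K_1(z)$, we obtain

$$f(R)=\sum_t c(t)\,K_1(tR)/t,\tag{9}$$

where $t$ runs over the roots of (8).

The standard representation (Ref. 13)

$$K_1(z)=\sqrt{2/z}\;e^{-z}\int_0^\infty e^{-s}s^{1/2}\big(1+s/(2z)\big)^{1/2}ds,\qquad\operatorname{Re}z>0,$$

shows that, for $|t|\ge t_0$,

$$|K_1(tR)|\le(t_0/|t|)^{1/2}e^{-(\operatorname{Re}t-t_0)R}K_1(t_0R).$$

By Lemma 3.1, $\operatorname{Re}t-t_0>1.6+(j-1)\pi$ for the $j$th pair. Consequently,

$$\Big|\frac{t_0f(R)}{K_1(t_0R)}-c(t_0)\Big|\le4\Big(\frac3{11}\Big)^{3/2}\frac{e^{-1.6R}}{1-e^{-\pi R}}<0.15 .$$

As $c(t_0)>0.18$, both positivity and exponential decay follow. □

Note that $F(R)\to0$ as $R\to\infty$. Thus, $G$ has integral zero over the plane and must change sign.

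## 4. Convex Contact Zones

We now compare a general coated half-space with that of Section 3. Let $\bar N_0$ and $\bar D_0$ denote $N_0$ and $D_0$ for $\kappa=1$. Write (1) as

$$m(k)=\frac h{2\mu}\,(\Gamma_0+\Gamma_1+\Gamma_2)(2hk),\tag{10}$$

where

$$\Gamma_0=\frac{2\bar N_0}{x\bar D_0},\qquad
\Gamma_1=\frac{(\kappa+1)N_0}{xD_0}-\Gamma_0,\qquad
\Gamma_2=\frac{\kappa+1}x\Big(L-\frac{N_0}{D_0}\Big).$$

The first term is the one treated in Section 3. The second accounts for the compressibility of the coating, and the third for the flexibility of the substrate. We show that both corrections are decreasing. In this section, $s=(\sinh x)/x$.

**Lemma 4.1.** The function $\Gamma_1$ is decreasing on $(0,\infty)$.

**Proof.** Direct calculation gives $\Gamma_1=2(\kappa-1)a/b$, where

$$a=2\kappa s\cosh x+2s+2\cosh x+2\kappa+(\kappa+2)x^2s-x^2,\qquad b=D_0\bar D_0 .$$

Let $a_n$ and $b_n$ be the coefficients of $x^{2n}/(2n)!$ in these even entire functions. Then,

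$$\begin{aligned}
a_0&=4(\kappa+1), & b_0&=4(\kappa+1)^2,\\
a_1&=\tfrac{14}3(\kappa+1), & b_1&=4(\kappa+1)(\kappa+3),\\
a_2&=\tfrac{52}5(\kappa+1), & b_2&=2\kappa^2+60\kappa+50,
\end{aligned}$$

and, for $n\ge3$,

$$a_n=\frac{2\kappa4^n+2}{2n+1}+2+2n(\kappa+2),$$

$$b_n=2\kappa4^n+2(\kappa+1)^2+4(\kappa+1)n(2n-1).$$

Put $\rho_n=b_n/a_n$. For $1\le\kappa\le3$, one has

$$\rho_0<\rho_1\le36/7<26/5<\rho_2<6 .$$

For $n\ge3$,

$$b_n-(2n+1)a_n=2\kappa n(2n-3)-12n+2(\kappa+1)^2-4 .$$

This number lies between $-6n$ and $2\kappa n(2n-3)$. On the other hand, $a_n>6n$ and

$$a_n>2\kappa4^n/(2n+1)\ge2\kappa n(2n-3).$$

Hence $2n<\rho_n<2n+2$, and the whole sequence $\rho_n$ is increasing.

We conclude by the argument of Biernacki and Krzyż (Ref. 14):

$$b'a-ba'=\sum_{n>j}2(n-j)(\rho_n-\rho_j)\frac{a_na_j}{(2n)!\,(2j)!}\,x^{2n+2j-1}>0 .\qquad\square$$

For the substrate term, introduce the positive functions

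$$Y=\kappa+1+x^2,\qquad\tau_1=1+x+\kappa e^{-x},\qquad\tau_2=\kappa+(1-x)e^{-x}.$$

**Lemma 4.2.** The following functions are decreasing on $(0,\infty)$:

(i) $Y/D_0$;

(ii) $(D_3+Y)/D_0^2$;

(iii) $D_0/D$;

(iv) $s/D_0$;

(v) $\tau_1^2/Y$ and $\tau_2^2/Y$.

**Proof.** (i) We have

$$D_0=\kappa D_3+(\kappa+1)Y,\tag{11}$$

and $D_3/Y=(D_3/x^2)(x^2/Y)$ is increasing.

(ii) Both $D_3$ and $Y$ are increasing, so (11) gives

$$\frac{(D_3+Y)'}{D_3+Y}\le\frac{\kappa+1}\kappa\,\frac{D_0'}{D_0}\le\frac{2D_0'}{D_0}.$$

(iii) It suffices that $D_j/D_0$ be increasing for $j=1,2,3$. For $j=3$, this follows from (i) and (11). For the other two indices, it follows from

$$\Big(\frac{D_1}{D_0}\Big)'=\frac{(\kappa+1)e^x(1-x+\kappa e^{-x})^2}{D_0^2},\qquad
\frac{D_2}{D_0}=1-\frac{(\kappa+1)(\kappa+e^{-x})}{D_0}.$$

(iv) Differentiation gives

$$\sinh^2x\,(D_0/s)'=\kappa(\sinh2x-2x)-(1+\kappa^2)(x\cosh x-\sinh x)+x^2(3\sinh x-x\cosh x).$$

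The right-hand side contains only odd powers $n\ge3$, and the coefficient of $x^n/n!$ is

$$\kappa2^n-(n-1)\big[1+\kappa^2+n(n-5)\big].$$

Since $1+\kappa^2\le4\kappa$, this is at least $12$ for $n=3$. For odd $n\ge5$, it is at least $\kappa[2^n-(n-1)^2(n-4)]>0$.

(v) We must show that $\tau_j'Y\le x\tau_j$. For $j=1$, this is equivalent to

$$(\kappa+1-x)e^x\le\kappa(\kappa+1+x+x^2),$$

which is clear for $x\ge4$. The Taylor coefficients of the left-hand side are $(\kappa+1-n)/n!$, and they are nonpositive for $n\ge4$. For $x\le4$, the left-hand side is therefore at most

$$\kappa+1+\kappa x+\tfrac12(\kappa-1)x^2+\tfrac16x^3\le\kappa+1+\kappa x+\kappa x^2,$$

which suffices. For $j=2$, the inequality is equivalent to

$$x^3-x^2-2(\kappa+1)\le\kappa x(e^x-1),$$

and this follows from $e^x-1\ge x^2$. □

**Lemma 4.3.** The function $\Gamma_2$ is decreasing on $(0,\infty)$.

**Proof.** Multiplying out, one finds

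$$N_jD_0-N_0D_j=(\kappa+1)e^x\tau_j^2,\qquad j=1,2,$$

$$N_3D_0-N_0D_3=2(\kappa+1)\big[Y\sinh x+x(D_3+Y)\big].$$

Consequently,

$$\frac{\Gamma_2}{(\kappa+1)^2}=\frac{D_0}D\left\{\frac s{D_0}\,\frac Y{D_0}\left[\frac{e^x}{\sinh x}\,\frac{\gamma\tau_1^2+\beta\tau_2^2}Y+2\gamma\beta\right]+2\gamma\beta\,\frac{D_3+Y}{D_0^2}\right\}.$$

By Lemma 4.2, this expression is built from sums and products of nonnegative decreasing functions. □

**Theorem 4.1.** Let $\Omega$ be a convex zone on a coated half-space. Then, $w_\Omega>0$ in $\Omega$. For every mesh, Assumption A1 holds, and Problems (M) and (P) have the same unique solution (7).

**Proof.** Put $d(k)=(\Gamma_1+\Gamma_2)(2hk)$. This function is decreasing by Lemmas 4.1 and 4.3, and $|d(k)|\le C/k$. Integration by parts gives

$$R\int_0^\infty d(k)J_1(kR)\,dk=-\int_0^\infty d'(k)\big(1-J_0(kR)\big)\,dk\ge0 .$$

By (4), (10), and Theorem 3.1,

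$$F(R)\ge\frac R{2\mu}f(R/h)>0,\qquad R>0.\tag{12}$$

Let $y\in\Omega$. By convexity, the ray from $y$ in direction $\theta$ meets $\Omega$ in a single segment, of length $R_y(\theta)>0$. In polar coordinates,

$$w_\Omega(y)=\frac1{2\pi}\int_0^{2\pi}F\big(R_y(\theta)\big)\,d\theta>0.\tag{13}$$

The remaining claims follow from (5) and Lemma 2.1. □

## 5. Nonconvex Contact Zones

No smoothness of the boundary is assumed. We need the following classical property of nonconvex domains (compare Section 2.1 of Ref. 15), and include its proof.

**Lemma 5.1.** Let $\Omega$ be a connected nonconvex zone. There exist $y_0\in\partial\Omega$, Cartesian coordinates centered at $y_0$, and $\varepsilon>0$ such that

$$\{z\mid |z|<\varepsilon,\ z_2<\varepsilon z_1^2\}\subset\Omega .$$

**Proof.** Take two points of $\Omega$ whose segment is not contained in $\Omega$. Join them in $\Omega$ by a polygonal line with the least number of edges. Its first two edges are sides of a nondegenerate triangle whose third side is not contained in $\Omega$. Prolonging these two edges slightly, we get a closed triangle $T$ with two sides in $\Omega$ and an interior point outside $\Omega$.

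Choose affine coordinates in which the vertices are $(0,-1)$ and $(\pm1,0)$, with the two lower sides in $\Omega$. Let the interior point have $z_2=-2\eta<0$. Minimize $Q=z_2-\eta z_1^2$ over the compact set $T\setminus\Omega$. The minimum is at most $-2\eta$, while $Q\ge-\eta$ on the upper side. Hence, a minimizer $y_0$ is interior to $T$.

All points near $y_0$ with $Q<Q(y_0)$ belong to $\Omega$. This set is the outer side of a parabola through $y_0$, and a parabola has nonzero curvature in any Cartesian coordinates. □

**Theorem 5.1.** Let $\Omega$ be a connected nonconvex zone that is the interior of its closure. There exist arbitrarily small thicknesses $h$ with the following property. If $1/2-\nu$ and $\mu/\mu_s$ are small enough, then $g_P$ does not solve (M) for any sufficiently fine mesh.

**Proof.** By (2) and (3), $w_\Omega(y)$ depends continuously on $(\kappa,\gamma,\beta)$, and $\beta\le7\gamma$. In view of Lemma 2.1, it suffices to find a negative value of $w_\Omega$ on $\overline\Omega$ for the layer of Section 3. We may take $2\mu=1$.

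Write $G_h$ and $w_h$ for the influence function and the displacement $w_\Omega$ at thickness $h$. Then, $G_h(r)=h^{-1}G_1(r/h)$. The negative part of this kernel disappears on integration over the thickness. Indeed, (4) gives

$$\int_h^\infty G_\tau(r)\,\frac{d\tau}{\tau^2}=\frac1{r^2}\int_0^{r/h}G_1(s)\,s\,ds=h^{-2}\Phi(r/h),\qquad\Phi(r)=\frac{f(r)}{2\pi r}.$$

By Theorem 3.1, $\Phi(|z|)$ is positive, integrable over the plane, and exponentially decaying. Let $I$ be its integral. Since $|G_\tau(r)|\le C(1/r+1/\tau)$, Fubini's theorem yields

$$\Theta(y,h):=\int_h^\infty w_\tau(y)\,\frac{d\tau}{\tau^2}=\int_{(\Omega-y)/h}\Phi(|z|)\,dz.\tag{14}$$

Take $y_0$ and $\varepsilon$ from Lemma 5.1. For $h<\varepsilon$, the positivity of $\Phi$ gives

$$\Theta(y_0,h)\ge\frac I2-\int_{|z|>\varepsilon/h}\Phi\,dz+\int_{|z|<1,\ 0<z_2<\varepsilon hz_1^2}\Phi\,dz .$$

The first integral is exponentially small as $h\to0$, and the second is at least a positive constant times $h$. Thus, $\Theta(y_0,h)>I/2$ for all small $h$. Fix such an $h$. By continuity, $\Theta(y,h)>I/2$ for all $y$ near $y_0$.

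Since $y_0$ is not interior to $\overline\Omega$, there are points $y'\notin\overline\Omega$ arbitrarily close to $y_0$. Let $y$ be a point of $\overline\Omega$ nearest to such a $y'$. Then $|y-y_0|\le2|y'-y_0|$, so we may arrange that $\Theta(y,h)>I/2$. Moreover, $\Omega$ misses an open disc that has $y$ on its boundary. Under magnification about $y$, this disc exhausts a half-plane. Therefore,

$$\limsup_{\tau\to0}\Theta(y,\tau)\le I/2<\Theta(y,h).$$

By (14), $w_\tau(y)<0$ for some $\tau<h$. □

Theorems 4.1 and 5.1 combine to give the characterization.

**Corollary 5.1.** Let $\Omega$ be a connected zone that is the interior of its closure. The solution of (P) solves (M) for every coated half-space and every mesh if and only if $\Omega$ is convex. The equivalence remains true if only compressible coatings and deformable substrates are admitted.

## 6. Two Coatings

Theorem 4.1 does not extend to general layered bodies. Let a rigid substrate carry two bonded incompressible layers. The lower one, $0<z<1$, has shear modulus $\mu(z)=1$. The upper one, $1<z<2$, has shear modulus $\mu(z)=q\ge1$.

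**Theorem 6.1.** For every sufficiently large $q$, there is a disc on which $g_P$ does not solve (M) for any sufficiently fine mesh.

**Proof.** Under a pressure $\cos ky_1$, incompressibility gives normal and tangential displacements of the form $\omega(z)\cos ky_1$ and $-k^{-1}\omega'(z)\sin ky_1$. The principle of minimum potential energy shows that the multiplier $m_q$ replacing (1) satisfies

$$\frac{k^2}{m_q(k)}=\min\int_0^2\mu(z)\big[4k^2\omega'^2+(\omega''+k^2\omega)^2\big]dz.\tag{15}$$

The minimum is over $\omega\in H^2(0,2)$ with $\omega(0)=\omega'(0)=0$ and $\omega(2)=1$. Comparison with $q=1$ gives

$$0<m_q(k)\le\ell(2k)/(2k)\le C\min(k^2,1/k).\tag{16}$$

In particular, the displacement under a uniformly loaded disc is continuous, since its Fourier transform is integrable. Its central value $F_q(R)$ is given by the last integral in (4), and Lemma 2.1 applies.

We claim that, for fixed $\eta>0$ and $k=q^{-1/6}\eta$,

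$$k^2/m_q(k)\to12+\eta^6/3,\qquad q\to\infty.\tag{17}$$

For the upper bound, take $\omega=1+\frac12k^2(z-1)(2-z)$ on $(1,2)$, and the matching cubic on $(0,1)$. The upper layer contributes $q\,(k^6/3+O(k^8))$. The cubic tends to $3z^2-2z^3$, and its contribution tends to $12$.

For the lower bound, let $\omega$ be the minimizer. Its energy is bounded, while $qk^2$ and $qk^4$ tend to infinity. Hence, on $(1,2)$, we have $\omega'\to0$ in $L^2$, $\omega\to1$ uniformly, and $k^{-2}\omega''\to-1$ in $L^2$. It follows that $\omega'(1)\to0$ and

$$\liminf\int_1^2(k^{-2}\omega')^2dz\ge1/12 .$$

The upper layer thus contributes at least $\eta^6/3-o(1)$. In $L^2(0,1)$, we have

$$\|\omega''+k^2\omega\|\ge(1-k^2)\|\omega''\|,$$

and $\|\omega''\|$ is minimized by the cubic with the same end data. The lower layer therefore contributes at least $12-o(1)$. This proves (17).

Now suppose that $F_q\ge0$ on $(0,\infty)$ along a sequence $q\to\infty$. Regard $\psi_q(\xi)=m_q(|\xi|)/|\xi|^2$ as a radial function on $\mathbb R^4$. By (16), it is square integrable and bounded uniformly in $q$. Its Fourier transform at radius $R$ is

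$$\frac{4\pi^2}R\int_0^\infty m_q(k)J_1(kR)\,dk=\frac{4\pi^2F_q(R)}{R^2}\ge0 .$$

By (17), the functions $\psi_q(q^{-1/6}\xi)$ converge boundedly to $\psi(\xi)=3/(36+|\xi|^6)$. Thus, $\psi$ also has a nonnegative Fourier transform and is positive definite. By Bochner's theorem,

$$\psi(0)-\psi(\xi)=\int(1-\cos\xi\cdot y)\,d\lambda(y)$$

for a finite positive measure $\lambda$. The left-hand side is $o(|\xi|^2)$, so Fatou's lemma shows that $\lambda$ is concentrated at the origin. Then $\psi$ is constant, a contradiction.

Hence, for each large $q$, there is a radius $R$ with $F_q(R)<0$, and Lemma 2.1 completes the proof. □

## 7. Conclusions and Comments

For a half-space with one coating and a convex contact zone, the min-max design needs no optimization algorithm and no numerical check of the flexibility matrix. It is given by (7), with row sums obtained from (5) and (13). Among connected zones that are the interior of their closure, convexity is exactly the condition under which this is true for all the materials considered.

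Relations (12) and (13) also give a comparison principle. Among all coated half-spaces with given $h$ and $\mu$, the incompressible layer on a rigid substrate has the least displacement at every point of a uniformly loaded convex zone.

When two coated half-spaces are in frictionless contact, their flexibility matrices add. Theorem 4.1 therefore covers this two-body problem as well.

Two restrictions should be kept in mind. First, only the volume constraint has been imposed, and the results say nothing about designs with pointwise bounds on the gap. Second, the proofs in Section 4 use $\kappa\le3$. Whether Theorem 4.1 holds for all coatings with negative Poisson ratio is left open.
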